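\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title[Convergence of Multi-Template Learning]{Convergence of Multi-Template Learning:\\ A Counterexample and a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiple template learning trains a structured predictor by cutting planes under a squared block $\ell_1$ regularizer. The main theorem of Mao and Tsang asserts that the algorithm stops within $16K$ iterations plus a logarithmic term, where $K=R^2C/\epsilon$. We cannot give a simpler proof of that theorem at full strength, because it is false. On an explicit instance with $d+1$ templates the asserted bound is at most $256d(d+1)$, while every run takes exactly $2^d$ iterations. We then prove a corrected theorem for the same algorithm under the same hypotheses: the number of iterations is $e^{O(K)}$, regardless of the number of templates, and this is sharp up to the constant in the exponent. The asserted bound is recovered in a few lines for strongly convex regularizers, including the case of one template. Both upper bounds come from a single primal inequality.
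\end{abstract}

\maketitle

Structural Support Vector Machines are commonly trained by cutting planes. With the squared Euclidean regularizer, the 1-slack algorithm of Joachims \emph{et al.}~\cite{Joachims09} and the bundle method of Teo \emph{et al.}~\cite{Teo10} reach precision $\epsilon$ in $O(1/\epsilon)$ iterations. Short proofs of this rate are now available. Lacoste-Julien \emph{et al.}~\cite{Lacoste13} identify the algorithm with a fully corrective Frank--Wolfe method on the dual, and Liang~\cite{Liang24} gives a primal argument for a proximal version. All these analyses use strong convexity of the regularizer.

To select feature templates during training, Mao and Tsang~\cite{Mao11} run the same algorithm with the squared block $\ell_1$ norm of multiple kernel learning. This regularizer is not strongly convex, as Martins \emph{et al.}~\cite{Martins10} point out. Nevertheless, Theorem~2 of \cite{Mao11} asserts that the iteration bound of \cite{Joachims09} remains valid with the same constants.

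There is reason for doubt. The regularizer is constant on each face of the block $\ell_1$ ball, and on such a face the algorithm behaves like Kelley's unstabilized method~\cite{Kelley60}. That method can be exponentially slow, by an example usually credited to Nemirovski \cite[Section~3.3]{Nesterov04}. Warmuth \emph{et al.}~\cite{Warmuth07} give a related lower bound for LPBoost. These examples concern other objectives, so it remains to see whether the effect occurs here while the parameters in the asserted bound stay small. We show that it does. The results of this paper are the following.
\begin{itemize}
\item Theorem~2 of \cite{Mao11} is false. In our counterexample every most violated constraint and every subproblem solution is unique, so no rule for breaking ties can restore it.
\item The unchanged algorithm does obey a bound that depends only on $K=R^2C/\epsilon$. Its worst case over instances and runs is $e^{\Theta(K)}$.
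\item For $1$-strongly convex regularizers the asserted bound holds with its stated constants, whenever $\epsilon$ is at most the largest cost. The $O(1/\epsilon)$ rate is known in this case. We include a short proof because it shares its only lemma with the previous result.
\end{itemize}

Section~\ref{sec:mtl} recalls the algorithm and states the refutation and the corrected theorem. Section~\ref{sec:strong} treats strongly convex and $p$-block-norm regularizers. Section~\ref{sec:instances} describes the hard instances, and Section~\ref{sec:conclusion} concludes. The two longer proofs are completed in the appendices.

\section{Multiple Template Learning by Cutting Planes}\label{sec:mtl}

\subsection{Model Formulation}

Let $(\X_i,\Y_i)$, $i=1,\ldots,n$, be training pairs with outputs in a finite set $\mathbb{Y}$. The joint feature vector $\Phi$ and the weight vector $\w=[\w_1;\ldots;\w_m]$ have one finite-dimensional block for each of $m$ templates. The cost $\Delta(\Y,\Y')$ is nonnegative and vanishes for $\Y'=\Y$. With $\|\cdot\|$ the Euclidean norm, put
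\[
R=\max_{i,\Y'}\|\Phi(\X_i,\Y_i)-\Phi(\X_i,\Y')\|,\qquad \Delta=\max_{i,\Y'}\Delta(\Y_i,\Y').
\]
Each tuple $(\Y_1',\ldots,\Y_n')\in\mathbb{Y}^n$ defines an affine function $\ell(\w)=q+\langle\bp,\w\rangle$, called a \emph{cut}, where
\[
q=\frac1n\sum_{i=1}^n\Delta(\Y_i,\Y_i'),\qquad
\bp=\frac1n\sum_{i=1}^n\big(\Phi(\X_i,\Y_i')-\Phi(\X_i,\Y_i)\big).
\]
Thus $0\le q\le\Delta$ and $\|\bp\|\le R$, and the true outputs give the zero cut. The empirical risk $R_{emp}$ is the maximum of all cuts. The learning problem is to minimize $J=\Omega+CR_{emp}$, and we write $J^*$ for the minimum. Unless stated otherwise,
\begin{equation}\label{eq:omega}
\Omega(\w)=\frac12\Big(\sum_{j=1}^m\|\w_j\|\Big)^2 .
\end{equation}

\subsection{Training in the Primal}

Algorithm~\ref{alg} is Algorithm~1 of \cite{Mao11} in this notation.\footnote{In \cite{Mao11} the minimizer in line 5 is computed through a dual problem. The zero in $R_s$ appears there as the constraint $\xi\ge0$ and is left out of the stopping test. This changes nothing: if $\ell^1,\ldots,\ell^s$ were all negative at $\w^s$, then $\w^s$ would be a local minimizer of $\Omega$, hence zero, whereas $\ell^1(\mathbf0)\ge0$.} We denote its number of iterations by $N$.

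\begin{algorithm}
\caption{The cutting plane algorithm of \cite{Mao11}}\label{alg}
\begin{algorithmic}[1]
\STATE $\w^0:=\mathbf0$, $s:=0$
\REPEAT
\STATE $s:=s+1$; choose a cut $\ell^s$ with $\ell^s(\w^{s-1})=R_{emp}(\w^{s-1})$
\STATE $R_s:=\max\{0,\ell^1,\ldots,\ell^s\}$
\STATE choose a minimizer $\w^s$ of $J_s:=\Omega+CR_s$
\UNTIL{$g_s:=R_{emp}(\w^s)-R_s(\w^s)<\epsilon$}
\end{algorithmic}
\end{algorithm}

In this subsection $\Omega$ may be any finite convex function with $\Omega(\mathbf0)=0$ and $\Omega\ge\frac\sigma2\|\cdot\|^2$ for some $\sigma>0$. The regularizer \eqref{eq:omega} qualifies with $\sigma=1$. Put $L_s=J_s(\w^s)$. Since $0\le J_s\le J_{s+1}\le J$,
\begin{equation}\label{eq:mono}
0\le L_1\le L_2\le\cdots\le J^*,\qquad J^*\le J(\w^s)=L_s+Cg_s .
\end{equation}
Moreover $J^*\le J(\mathbf0)=C\ell^1(\mathbf0)\le C\Delta$, and $J_1(\w)\ge\frac\sigma2\|\w\|^2+C\ell^1(\mathbf0)-CR\|\w\|$. Minimizing the last expression over $\|\w\|$, we obtain
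\begin{equation}\label{eq:first}
J^*-L_1\le\min\Big\{C\Delta,\ \frac{C^2R^2}{2\sigma}\Big\}.
\end{equation}
The next lemma is a form of the usual aggregate-cut estimate for bundle methods; compare \cite[Section~2.1]{Liang24}.

\begin{lemma}\label{lem:step}
For each iteration $t\ge1$ there is a subgradient $\bv^t$ of $\Omega$ at $\w^t$ with $\|\bv^t\|\le CR$ such that the nonnegative function
\[
D_t(\w)=\Omega(\w)-\Omega(\w^t)-\langle\bv^t,\w-\w^t\rangle
\]
satisfies, for every iteration $s>t$,
\begin{equation}\label{eq:step}
L_s-L_t\ \ge\ D_t(\w^s)+C\max\big\{0,\ g_t-2R\|\w^s-\w^t\|\big\}.
\end{equation}
\end{lemma}

\begin{proof}
As $\w^t$ minimizes $\Omega+CR_t$, some $\bv^t\in\partial\Omega(\w^t)$ has $-\bv^t\in C\,\partial R_t(\w^t)$. Its norm is at most $CR$ because $R_t$ is $R$-Lipschitz. By definition,
\[
L_s-L_t-D_t(\w^s)=CR_s(\w^s)-CR_t(\w^t)+\langle\bv^t,\w^s-\w^t\rangle .
\]
The right side is nonnegative, by $R_s\ge R_t$ and the subgradient inequality. It is also at least $Cg_t-2CR\|\w^s-\w^t\|$, since $R_s(\w^s)\ge\ell^{t+1}(\w^s)\ge R_{emp}(\w^t)-R\|\w^s-\w^t\|$.
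\end{proof}

\subsection{Convergence Analysis}

Theorem~2 of \cite{Mao11} asserts that for the regularizer \eqref{eq:omega}, every training set, $C>0$ and $0<\epsilon\le4R^2C$,
\begin{equation}\label{eq:claim}
N\le\Big\lceil\log_2\frac{\Delta}{4R^2C}\Big\rceil+\Big\lceil\frac{16R^2C}{\epsilon}\Big\rceil .
\end{equation}
One should assume $\epsilon\le\Delta$ here. Otherwise $\w=\mathbf0$ already has the required precision, and the right side may be negative. The assertion fails even with this assumption.

\begin{theorem}\label{thm:false}
For every integer $d\ge3$ there is an instance with
\[
n=1,\quad m=d+1,\quad R^2=4d,\quad \Delta=d,\quad C=2d+2,\quad \epsilon=\tfrac12
\]
on which Algorithm~\ref{alg} has exactly one run. This run has $N=2^d$, and $J(\w^s)>J^*+C\epsilon$ for all $1\le s<N$.
\end{theorem}

For these parameters the logarithm in \eqref{eq:claim} is negative and the second term is $256d(d+1)$. Hence \eqref{eq:claim} is false for every $d\ge17$, and larger constants would not help. With $21$ templates, for example, it allows at most $107{,}520$ iterations, and the algorithm takes $1{,}048{,}576$. By the last clause of the theorem, the bound also fails if precision is measured by the objective value. The instance is given in Section~\ref{sec:counter} and the proof in Appendix~\ref{app:false}.

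The following statement replaces \eqref{eq:claim}.

\begin{theorem}\label{thm:true}
Let $C>0$, $0<\epsilon\le4R^2C$ and $K=R^2C/\epsilon$. For every training set and every number of templates, every run of Algorithm~\ref{alg} satisfies
\[
N\le\lceil256K^2\rceil\,e^{11K}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:true}, uses the two terms of \eqref{eq:step} separately. While $L_s$ is almost constant, the second term keeps the iterates apart, and the first keeps them near a simplex that has room for only $e^{O(K)}$ separated points. Section~\ref{sec:code} shows that the exponent must be linear in $K$.

\section{Extension to Strongly Convex Regularization}\label{sec:strong}

When $D_t$ dominates the squared distance to $\w^t$, both terms of \eqref{eq:step} involve the same distance, and every iteration makes progress.

\begin{theorem}\label{thm:strong}
Let $\Omega\ge0$ be finite, with $\Omega(\mathbf0)=0$ and $\Omega-\frac\sigma2\|\cdot\|^2$ convex for some $\sigma>0$. If $0<\epsilon\le\min\{\Delta,4R^2C/\sigma\}$, then
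\[
N\le1+\frac{8R^2C}{\sigma}\Big(\frac2\epsilon-\frac1\Delta\Big).
\]
For $\sigma=1$ this implies \eqref{eq:claim}.
\end{theorem}

\begin{proof}
Strong convexity gives $\Omega\ge\frac\sigma2\|\cdot\|^2$ and $D_t(\w)\ge\frac\sigma2\|\w-\w^t\|^2$. Put $A=8R^2C/\sigma$ and $h_t=(J^*-L_t)/C$. Fix $1\le t<N$, and let $a=\max\{h_t,\epsilon\}$ and $x=2R\|\w^{t+1}-\w^t\|$. Then $a\le g_t$ by \eqref{eq:mono} and the failed stopping test, and $2a/A\le1$ by \eqref{eq:first} and the bound on $\epsilon$. So \eqref{eq:step} yields
\[
h_t-h_{t+1}\ge\frac{x^2}{A}+\max\{0,a-x\}\ge\frac{x^2+2a(a-x)}{A}\ge\frac{a^2}{A}.
\]
Thus $\max\{h,\epsilon\}^{-2}$ has integral at least $1/A$ over $[h_{t+1},h_t]\subseteq[0,\Delta]$. Summing over $t$,
\[
\frac{N-1}{A}\le\int_0^\Delta\frac{dh}{\max\{h,\epsilon\}^2}=\frac2\epsilon-\frac1\Delta .
\]
For $\sigma=1$, use $1-A/\Delta\le1-\log_2(A/\Delta)=\log_2\big(\Delta/(4R^2C)\big)$.
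\end{proof}

The quadratic decrease of $h_t$ is that of \cite{Joachims09,Teo10}, and completing a square in the primal is as in \cite{Liang24}. The argument needs no dual problem, line search or initial halving phase. It applies in three cases of interest.
\begin{itemize}
\item \textbf{One template, or an added Euclidean term.} The regularizer \eqref{eq:omega} with $m=1$ has $\sigma=1$. So does the sum of \eqref{eq:omega} and $\frac12\|\w\|^2$ for any $m$, which is among the regularizers listed in \cite{Mao11}. In both cases \eqref{eq:claim} holds for $\epsilon\le\min\{\Delta,4R^2C\}$.

\item \textbf{$p$-block norms.} For $1<p\le2$, the regularizer $\frac12(\sum_j\|\w_j\|^p)^{2/p}$ has $\sigma=p-1$. This follows from the inequality
\[
\|f+g\|_p^2+\|f-g\|_p^2\ge2\|f\|_p^2+2(p-1)\|g\|_p^2
\]
in $L_p$ \cite{Ball94}. Indeed, the $p$-block norm dominates $\|\cdot\|$, and it embeds isometrically in $L_p$: pair each block with a suitably scaled standard Gaussian vector, on disjoint measure spaces.

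\item \textbf{The original objective.} Let $\epsilon\le\min\{\Delta,4R^2C\}$. By the standard device of perturbing the regularizer, add $\frac\sigma2\|\w\|^2$ to \eqref{eq:omega} with $\sigma=\epsilon/\Delta$. The new objective lies between $J$ and $(1+\sigma)J$. The modified algorithm therefore stops within $1+16R^2C\Delta/\epsilon^2$ iterations, at a point with $J(\w)\le(1+\sigma)J^*+C\epsilon\le J^*+2C\epsilon$.
\end{itemize}

\section{Hard Instances}\label{sec:instances}

\subsection{Setting}

Both instances have one training pair and one feature per template, so $\Omega(\w)=\frac12\|\w\|_1^2$. It suffices to list the nonzero cuts. Given finitely many affine functions $q+\langle\bp,\w\rangle$ with $q>0$, set $\Phi(\X_1,\Y_1)=\mathbf0$, and for each function introduce one wrong output $\Y'$ with $\Phi(\X_1,\Y')=\bp$ and $\Delta(\Y_1,\Y')=\Delta(\Y',\Y_1)=q$.

\subsection{A Binary Counter}\label{sec:counter}

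Write $\w=(x_0,\ldots,x_{d-1},z)$. For $0\le k<2^d$ define $S_k\subseteq\{0,\ldots,d-1\}$ by $k=\sum_{j\in S_k}2^j$. The instance of Theorem~\ref{thm:false} has the cuts
\begin{align*}
a(\w)&=d-z-\sum_{j=0}^{d-1}(1-2^{j-d})\,x_j,\\
b_k(\w)&=\lambda_k\Big(1-\sum_{j\notin S_k}x_j\Big),\qquad \lambda_k=2-k2^{-d},\quad 0\le k\le2^d-2 .
\end{align*}
Here $\Delta=d$ is attained by $a$, and $R^2=4d$ by $b_0$.

The cut $a$ is selected first. It holds the iterates on an almost flat part of the regularizer, where $x_j$ has the small price $2^{j-d}$. The cut $b_k$ then excludes the binary expansion of $k$, and the cheapest remaining point is the binary expansion of $k+1$. So the algorithm counts from $0$ to $2^d-1$.

The constraints $b_k\le0$ are the cover inequalities known from superincreasing knapsacks and lexicographic orders \cite{Laurent92,Gupte16}. The idea of leading an algorithm through all vertices of a cube goes back to Klee and Minty~\cite{Klee72}.

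\subsection{The Gap in the Earlier Proof}

The dual objective in \cite[Appendix~B]{Mao11} is a minimum of $m$ concave quadratics. Let $\gamma_j$ be the derivative of the $j$th quadratic in the search direction used there. The argument of \cite{Joachims09} is applied with $\min_j\gamma_j$ in the role of the violation $g_s$. However, the optimality conditions give only $\sum_j\mu_j\gamma_j=g_s$, where $\mu$ is the probability vector of template weights. This gives no lower bound on $\min_j\gamma_j$. On the binary counter, the argument would raise $L_s$ by at least $\epsilon^2/(8R^2)=1/(128d)$ per iteration. The actual increase is less than $(d+1)2^{-d}$, since $L_{k+1}=\frac12(d+k2^{-d})^2$ by Appendix~\ref{app:false}.

\subsection{Sharpness of the Exponent}\label{sec:code}

The binary counter gives $N=2^{\Theta(\sqrt K)}$ without any ties. If line 5 may return any minimizer, as in the classical example for Kelley's method, then Theorem~\ref{thm:true} is matched up to the constant in the exponent.

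\begin{proposition}\label{prop:sharp}
For every integer $d\ge1$ there is an instance with $K=8d$ on which some run of Algorithm~\ref{alg} has $N>e^{K/64}$.
\end{proposition}

\begin{proof}
Split $m=2d$ coordinates into $d$ pairs, and consider the $2^d$ sets containing exactly one coordinate from each pair. For each such $S$, at most $2^de^{-d/8}$ of these sets $S'$ have $|S\setminus S'|<d/4$, by Hoeffding's bound $\Pr[\mathrm{Bin}(d,\frac12)\le d/4]\le e^{-d/8}$. The greedy choice of Gilbert and Varshamov thus gives a family $\mathcal S$ of at least $e^{d/8}$ sets with $|S\setminus S'|\ge d/4$ for distinct members. Take $C=d$, $\epsilon=d/4$ and the cuts
\[
a(\w)=d-\sum_jw_j,\qquad b_S(\w)=\frac d4-\sum_{j\notin S}w_j\quad(S\in\mathcal S).
\]
Then $R^2=2d$ and $K=8d$. The first cut selected is $a$, so for all $s\ge1$,
\[
J_s(\w)\ge\tfrac12\|\w\|_1^2+d(d-\|\w\|_1)\ge d^2/2 .
\]
At the indicator vector $\mathbf1_S$ of $S\in\mathcal S$, the only positive cut is $b_S$, with value $\epsilon$. As long as $b_S$ has not been selected, $J_s(\mathbf1_S)=d^2/2$, so line 5 may return $\mathbf1_S$. The stopping test then fails and $b_S$ is selected next. In this way a run visits every member of $\mathcal S$ without stopping.
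\end{proof}

\section{Conclusion}\label{sec:conclusion}

The iteration bound asserted in \cite{Mao11} does not hold for the squared block $\ell_1$ regularizer. Its qualitative content survives, in that the algorithm stops after a number of iterations bounded independently of the numbers of examples, features and templates. That number is exponential in $R^2C/\epsilon$ in the worst case, and strong convexity makes it linear. Our instances use general features and costs, as the asserted theorem permits. They do not contradict the experiments on sequence labeling and parsing in \cite{Mao11}, and they give no lower bound for other algorithms.

\appendix

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

\begin{proof}
For $0\le k<2^d$ put $B_k=d+k2^{-d}$. Let $\bu^k$ be the point whose $x$ part is the indicator of $S_k$ and whose last coordinate is $z=B_k-|S_k|\ge0$. Then
\[
\|\bu^k\|_1=B_k,\qquad a(\bu^k)=0,\qquad b_r(\bu^k)=\lambda_r\big(1-|S_k\setminus S_r|\big).
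\]

\emph{The most violated cut.} The value $b_r(\bu^k)$ is positive only if $S_k\subseteq S_r$. In that case $r\ge k$ and the value is $\lambda_r$, which decreases strictly with $r$. So for $k\le2^d-2$ the unique largest cut at $\bu^k$ is $b_k$, with value $\lambda_k>1$. For $k=2^d-1$ no cut is positive. At $\w=\mathbf0$ the unique largest cut is $a$, since $d>2$.

\emph{The subproblem.} Suppose that the selected cuts are $a,b_0,\ldots,b_{k-1}$. None is positive at $\bu^k$, so $J_{k+1}(\bu^k)=\frac12B_k^2$. We show that $\bu^k$ is the only minimizer of $J_{k+1}$. Take any $\w$ and put $\xi=R_{k+1}(\w)\ge0$. From $a(\w)\le\xi$ we get
\begin{equation}\label{eq:a}
\|\w\|_1\ge d-\xi+2^{-d}\sum_j2^j|x_j| .
\end{equation}
For $i\in S_k$, clear bit $i$ of $k$ and set all lower bits. This gives a number $r<k$. Since $b_r(\w)\le\xi$ and $\lambda_r\ge1$,
\begin{equation}\label{eq:b}
x_i+\sum_{j>i,\ j\notin S_k}x_j\ge1-\xi .
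\end{equation}
Multiply \eqref{eq:b} by $2^i$ and sum over $i\in S_k$. A coordinate $j\notin S_k$ receives total weight at most $2^j-1$, so
\[
\sum_j2^j|x_j|\ge k(1-\xi)+\sum_{j\notin S_k}|x_j| .
\]
With \eqref{eq:a} this gives $\|\w\|_1-B_k\ge-2\xi+2^{-d}\sum_{j\notin S_k}|x_j|$. Hence
\begin{align*}
J_{k+1}(\w)-\tfrac12B_k^2&=\tfrac12(\|\w\|_1-B_k)^2+B_k(\|\w\|_1-B_k)+C\xi\\
&\ge\tfrac12(\|\w\|_1-B_k)^2+(C-2B_k)\,\xi+B_k2^{-d}\sum_{j\notin S_k}|x_j| .
\end{align*}
As $C=2d+2>2B_k$, the point $\bu^k$ is a minimizer, and every minimizer has $\|\w\|_1=B_k$, $\xi=0$ and $x_j=0$ for $j\notin S_k$. For such a point, \eqref{eq:b} gives $x_i\ge1$ on $S_k$, while \eqref{eq:a} gives $\sum_{i\in S_k}2^ix_i\le k$. So $x_i=1$ on $S_k$. Finally $a(\w)\le0$ gives $z\ge B_k-|S_k|$, and the value of the norm forces equality. Thus $\w=\bu^k$.

\emph{The run.} By induction, $\w^{k+1}=\bu^k$ for $0\le k<2^d$, and every choice is forced. We have $g_{k+1}=\lambda_k>\epsilon$ for $k\le2^d-2$, and $g_{2^d}=0$. Therefore $N=2^d$. Also $J^*\le J(\w^N)<\frac12(d+1)^2$, so for $k\le2^d-2$,
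\[
J(\bu^k)-J^*>\tfrac12d^2+C-\tfrac12(d+1)^2=d+\tfrac32>C\epsilon .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:true}}\label{app:true}

Counting separated iterates is the classical way to prove that Kelley's method terminates. The next lemma makes the count independent of the dimension. Its covering estimate is an elementary case of the entropy bounds for convex hulls due to Ball and Pajor~\cite{Ball90}. We prove it directly, using the textbook estimate for integer partitions.

\begin{lemma}\label{lem:cover}
Let $\Omega$ be given by \eqref{eq:omega}, let $D_t$ be as in Lemma~\ref{lem:step}, and let $\delta,\eta>0$. The set $\{\w:D_t(\w)\le\delta\}$ can be split into at most $\exp\big(\pi\sqrt{2/3}\,CR/\eta\big)$ classes, each of diameter at most $2\sqrt{2\delta}+\sqrt2\,\eta$.
\end{lemma}

\begin{proof}
Write $\bv=\bv^t$ and order the blocks so that $\|\bv_1\|\ge\cdots\ge\|\bv_m\|$. Then $j\|\bv_j\|^2\le C^2R^2$ for each $j$. The function $\Omega-\langle\bv,\cdot\rangle$ is minimized at $\w^t$, and it equals $-\frac12\|\bv_1\|^2$ at $[\bv_1;\mathbf0;\ldots;\mathbf0]$. Therefore
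\[
2D_t(\w)\ge2\Omega(\w)-2\langle\bv,\w\rangle+\|\bv_1\|^2 .
\]
Associate with $\w$ the probability vector $\mu_j=\|\w_j\|/\sum_i\|\w_i\|$, taking any fixed probability vector if $\w=\mathbf0$. Put $\bv(\mu)=[\mu_1\bv_1;\ldots;\mu_m\bv_m]$. Then
\begin{equation}\label{eq:near}
\begin{split}
\|\w-\bv(\mu)\|^2&\le\sum_{j:\,\mu_j>0}\frac{\|\w_j-\mu_j\bv_j\|^2}{\mu_j}\\
&=2\Omega(\w)-2\langle\bv,\w\rangle+\sum_j\mu_j\|\bv_j\|^2\le2D_t(\w).
\end{split}
\end{equation}

Classify the points $\w$ by the integers $k_j=\lfloor\mu_j\|\bv_j\|^2/\eta^2\rfloor$, $j=1,\ldots,m$. Two points of one class, with probability vectors $\mu$ and $\mu'$, satisfy
\[
\|\bv(\mu)-\bv(\mu')\|^2=\sum_j(\mu_j-\mu_j')^2\|\bv_j\|^2\le\eta^2\sum_j|\mu_j-\mu_j'|\le2\eta^2 .
\]
Together with \eqref{eq:near}, this bounds the diameter.

The integers $k_j$ are nonnegative and satisfy $\sum_jjk_j\le M:=C^2R^2/\eta^2$. For any $\tau>0$, the number of such sequences is at most
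\[
e^{\tau M}\prod_{j\ge1}\frac1{1-e^{-\tau j}}
=\exp\Big(\tau M+\sum_{i\ge1}\frac1{i(e^{\tau i}-1)}\Big)
\le\exp\Big(\tau M+\frac{\pi^2}{6\tau}\Big).
\]
Take $\tau=\pi/\sqrt{6M}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
Put $\rho=\epsilon/R$, $\delta=\rho^2/512$ and $\eta=\rho/4$. Note that $CR=K\rho$, and that $\delta/C=\epsilon/(512K)\le\epsilon/128$ because $K\ge1/4$. By \eqref{eq:mono} and \eqref{eq:first}, all values $L_s$ lie in an interval of length $C^2R^2/2=256K^2\delta$. Cover it by $\lceil256K^2\rceil$ closed intervals of length $\delta$.

Consider the iterations whose values lie in one of these intervals, and let $t$ be the first of them. By \eqref{eq:step}, all their iterates lie in $\{D_t\le\delta\}$. If $r<s$ are two of these iterations, then $g_r\ge\epsilon$, and \eqref{eq:step} for the pair $r,s$ gives
\[
\|\w^s-\w^r\|\ge\frac{\epsilon-\delta/C}{2R}\ge\frac{127}{256}\,\rho>0.49\,\rho .
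\]
The classes of Lemma~\ref{lem:cover} have diameter at most $(1/8+\sqrt2/4)\rho<0.48\,\rho$, so each accounts for at most one of these iterations. There are at most $\exp(4\pi\sqrt{2/3}\,K)\le e^{11K}$ classes. Multiplying by the number of intervals proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball94} K.~Ball, E.~A. Carlen and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115:463--482, 1994.

\bibitem{Ball90} K.~Ball and A.~Pajor. The entropy of convex bodies with ``few'' extreme points. In \emph{Geometry of Banach Spaces}, LMS Lecture Note Series 158, 1990.

\bibitem{Gupte16} A.~Gupte. Convex hulls of superincreasing knapsacks and lexicographic orderings. \emph{Discrete Applied Mathematics}, 201, 2016.

\bibitem{Joachims09} T.~Joachims, T.~Finley and C.-N.~J. Yu. Cutting-plane training of structural SVMs. \emph{Machine Learning}, 77:27--59, 2009.

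\bibitem{Kelley60} J.~E. Kelley. The cutting-plane method for solving convex programs. \emph{Journal of the SIAM}, 8:703--712, 1960.

\bibitem{Klee72} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, Academic Press, 1972.

\bibitem{Lacoste13} S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt and P.~Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In \emph{ICML}, 2013. arXiv:1207.4747.

\bibitem{Laurent92} M.~Laurent and A.~Sassano. A characterization of knapsacks with the max-flow-min-cut property. \emph{Operations Research Letters}, 11:105--110, 1992.

\bibitem{Liang24} J.~Liang. Primal-dual proximal bundle and conditional gradient methods for convex problems. arXiv:2412.00585, 2024.

\bibitem{Mao11} Q.~Mao and I.~W. Tsang. Efficient multi-template learning for structured prediction. arXiv:1103.0890, 2011.

\bibitem{Martins10} A.~F.~T. Martins, M.~A.~T. Figueiredo, P.~M.~Q. Aguiar, N.~A. Smith and E.~P. Xing. Online multiple kernel learning for structured prediction. arXiv:1010.2770, 2010.

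\bibitem{Nesterov04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Teo10} C.~H. Teo, S.~V.~N. Vishwanathan, A.~Smola and Q.~V. Le. Bundle methods for regularized risk minimization. \emph{Journal of Machine Learning Research}, 11:311--365, 2010.

\bibitem{Warmuth07} M.~K. Warmuth, K.~Glocer and G.~R\"atsch. Boosting algorithms for maximizing the soft margin. In \emph{NIPS 20}, pages 1585--1592, 2007.

\end{thebibliography}

\end{document}
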